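\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\uncut}{uncut}
\DeclareMathOperator{\bad}{bad}

\begin{document}
\title{\bf The approximation threshold for jobs of unequal lengths with bicubic incompatibility graphs on three uniform machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Furma\'nczyk and Kubale showed that unit-length jobs with a connected bipartite cubic incompatibility graph can be scheduled on three uniform machines with minimum schedule length in polynomial time. We determine how much of this result survives when the lengths differ. Fix a rational $\lambda>1$ and let all lengths lie in $[1,\lambda]$. We prove that the best approximation ratio attainable in polynomial time is exactly $(\lambda+1)/2$, unless $\mathrm{P}=\mathrm{NP}$. This ratio is achieved in linear time. The lower bound needs only the lengths $1$ and $\lambda$, and it relies on the recently proved hardness of approximating Min-UnCut within any constant. For unrestricted lengths and fixed speeds $s_1\geq s_2\geq s_3$ we show that the best ratio is $\Theta(\min\{s_1/s_2,\,s_2/s_3\})$, again unless $\mathrm{P}=\mathrm{NP}$.
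\end{abstract}

\section{Introduction}

Think of a wedding with three buffets that serve at different rates. Every party invited by the bride refuses to queue with three of the parties invited by the groom, and vice versa. The hosts want everybody served as early as possible. If each party is a single person, an optimal plan is easy to compute. We shall see that once some of the parties are couples, the hosts can efficiently guarantee to finish within one and a half times the optimum, and no better, unless $\mathrm{P}=\mathrm{NP}$.

In scheduling terms, we are given $n$ jobs with positive rational lengths $p_j$ and three \emph{uniform} machines $M_1,M_2,M_3$ with rational speeds $s_1\geq s_2\geq s_3>0$. We put $s=s_1+s_2+s_3$ and write $p(X)$ for the total length of a set $X$ of jobs. The jobs are the vertices of a simple \emph{incompatibility graph} $G$. A \emph{schedule} is a partition of the jobs into independent sets $I_1,I_2,I_3$, possibly empty, and its length is $C_{\max}=\max_i p(I_i)/s_i$. The minimum length is denoted by $C^*_{\max}$. As in \cite{fk}, a connected bipartite cubic graph is called \emph{bicubic}, and $\mathcal{Q}_2$ is the class of such graphs. Thus our problem is $Q3|G\in\mathcal{Q}_2|C_{\max}$.

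Furma\'nczyk and Kubale \cite{fk} solved this problem for unit jobs in $O(n^2)$ time. At the end of their paper they asked whether their results can be generalized, and noted that arbitrary lengths make the problem NP-hard, by a reduction from PARTITION. Such a reduction does not exclude even a fully polynomial approximation scheme. In the other direction, if the lengths lie in $[1,\lambda]$, then a schedule that is optimal for unit jobs is a $\lambda$-approximation. We prove that the truth lies exactly halfway between $1$ and $\lambda$.

Several papers deal with wider classes of bipartite graphs. Bodlaender et al.\ \cite{bjw} showed that on three or more identical machines the best possible ratio for bipartite graphs is 2. For uniform machines and integer lengths, Pikies and Furma\'nczyk \cite{pf} gave a $\sqrt{\sum p_j}$-approximation algorithm. They also proved that the ratio $n^{1/2-\varepsilon}$ cannot be achieved on three machines unless $\mathrm{P}=\mathrm{NP}$, even for unit jobs. This is the closest earlier lower bound, but it needs large degrees. Indeed, unit jobs with bipartite graphs of degree at most 4 admit a 2-approximation on up to four machines (Pikies and Kubale \cite{pk}; see also \cite{fk4}). We are not aware of any earlier result that excludes an approximation scheme for bicubic graphs.

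The paper is organized as follows. In Section \ref{sec2} we construct the graphs used in both lower bounds. Section \ref{sec3} concerns lengths in $[1,\lambda]$ for a fixed $\lambda>1$. There we give a linear-time $(\lambda+1)/2$-approximation algorithm (Theorem \ref{thm1}) and show that any smaller constant ratio would imply $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm2}). The latter proof uses the hardness of Min-UnCut \cite{oa1}. With the Unique Games Theorem \cite{oa2}, it works already for suitably chosen fixed speeds. Section \ref{sec4} concerns unrestricted lengths. There we determine the best ratio for every triple of speeds up to an absolute constant factor (Theorems \ref{thm3} and \ref{thm4}). We deduce that, unless $\mathrm{P}=\mathrm{NP}$, the exponent $1/2$ in the guarantee of \cite{pf} cannot be lowered even for bicubic graphs.

\section{Construction of hard bicubic graphs}\label{sec2}

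We first describe schedules in a more convenient way. Call the two sides of a bipartite graph \emph{left} and \emph{right}. A vertex outside $I_3$ has \emph{phase} 0 if it is a left vertex on $M_1$ or a right vertex on $M_2$, and phase 1 otherwise. An assignment of jobs to machines is a schedule if and only if $I_3$ is independent and any two adjacent vertices outside $I_3$ have the same phase. So $I_3$ is an independent set separating the two phases. The requirement that this separator be independent is the source of our hardness results.

A \emph{network} consists of a set of \emph{nodes}, two of which are distinguished as $S$ and $T$, and a list of $m$ \emph{forks}. A fork is an ordered triple $(A;B,B')$ of nodes with $A\notin\{B,B'\}$. It has two \emph{links}, $AB$ and $AB'$, which we count separately even if $B=B'$. We require that the links connect all the nodes, and that every node occurs in the second position of a fork as often as in the third. A \emph{labeling} $\varphi$ assigns 0 or 1 to each node. It is \emph{separating} if $\varphi(S)\neq\varphi(T)$. A link is \emph{cut} if its ends have different labels, and $c_i(\varphi)$ denotes the number of forks with exactly $i$ cut links. Cuts with conflicting pairs of edges have been studied, as a decision problem, by Rauch et al.\ \cite{rrs}.

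We shall replace the nodes by expanders, an idea that goes back to Papadimitriou and Yannakakis \cite{py}.

\begin{lemma}[Alon {\cite[Theorem 1.3]{alon}}]\label{lm1}
There is a positive integer $N_0$ such that for every even $N\geq N_0$ one can construct, in time polynomial in $N$, a cubic graph on $N$ vertices in which every nontrivial eigenvalue has absolute value at most $2.9$. \hfill $\Box$
\end{lemma}

Let $F(N)$ be the bipartite double cover of this graph. It is bicubic, has $N$ vertices on each side, and its second largest eigenvalue is at most $2.9$. By the standard spectral bound, the number of edges leaving a set $U$ of at most $N$ vertices is at least
\begin{equation}\label{exp}
(3-2.9)\,\frac{|U|\,(2N-|U|)}{2N}\geq\frac{|U|}{20}.
\end{equation}

Now take a network, an integer $D\geq 2$, and an even integer
$$N\geq N_1,\qquad\text{where } N_1=6N_04^Dm.$$
Let $q_A$ be the number of forks having $A$ in the first or second position, so that $\sum_A q_A=2m$. We build a graph $G$ in four steps.

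\begin{enumerate}
\item Give each node a \emph{core}. The cores of $S$ and $T$ are copies of $F(N)$. The core of any other node $A$ is a copy of $F(N_04^Dq_A)$.

\item In the core of each node $A$ choose $2q_A$ disjoint connected sets of $D$ vertices, called \emph{zones}. To this end, greedily pick $2q_A$ vertices at pairwise distances greater than $2D-2$, and take the first $D$ vertices of a breadth-first search from each. This is possible because a ball of radius $2D-2$ has fewer than $4^D$ vertices.

\item In each zone replace one edge by a path of length three. Its two inner vertices, one left and one right, are added to the zone, but they do not count as core vertices. Group the zones of $A$ into $q_A$ pairs. In each pair join the new left vertex of one zone to the new right vertex of the other. The resulting graph is the \emph{block} of $A$. Each zone now contains exactly one vertex of degree 2, called a \emph{port}. The block has $q_A$ left and $q_A$ right ports, and no two ports are adjacent.

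\item For each fork $(A;B,B')$ add two adjacent \emph{link vertices}. The one for $AB$ is a left vertex, joined to a right port of $A$ and a right port of $B$. The one for $AB'$ is a right vertex, joined to a left port of $A$ and a left port of $B'$. By the condition on second and third positions, we can do this using every port exactly once.
\end{enumerate}

The graph $G$ is bicubic. The left side of the core of $S$ and the right side of the core of $T$ are called the \emph{heavy sides}. The other two sides of these cores are the \emph{light sides}. The vertices of these four sides that lie outside the zones form the \emph{bulk}. The number of vertices outside the bulk is at most
\begin{equation}\label{size}
4N_04^Dm+4Dm+8m+2m\leq N_1.
\end{equation}

The next two lemmas translate labelings into schedules and back.

\begin{lemma}\label{lm2}
For every separating labeling $\varphi$ there is a schedule in which the heavy sides are on $M_1$, the light sides are on $M_2$, and $I_3$ consists of $c_1(\varphi)+c_2(\varphi)$ link vertices and $c_2(\varphi)$ ports.
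\end{lemma}
\begin{proof}
After exchanging 0 and 1 if necessary, $\varphi(S)=0$ and $\varphi(T)=1$. Give every vertex of the block of $A$ the phase $\varphi(A)$, and treat each fork $(A;B,B')$ as follows. If exactly one of its links is cut, put the vertex of that link into $I_3$. If both are cut, put into $I_3$ the vertex of $AB$ and the port of $B'$ adjacent to the vertex of $AB'$. In all cases, give the remaining link vertices of the fork the phase $\varphi(A)$. Then $I_3$ is independent, and adjacent vertices outside $I_3$ have equal phases.
\end{proof}

Given a schedule and a labeling $\varphi$, call a vertex of the block of $A$ \emph{faulty} if it belongs to $I_3$ or its phase differs from $\varphi(A)$.

\begin{lemma}\label{lm3}
Consider a schedule in which $I_3$ contains $\gamma$ block vertices, $\gamma'$ of which lie in zones. One can find in polynomial time a labeling $\varphi$ such that:
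\begin{enumerate}[(a)]
\item at most $61\gamma$ core vertices are faulty;
\item at most $\gamma'+61\gamma/D$ ports are faulty;
\item the vertex of every cut link belongs to $I_3$ or is adjacent to a faulty port;
\item if $\varphi$ is not separating, then $M_2$ holds all non-faulty vertices of one heavy side and of one light side.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the core of $A$ as it was before Step 3. Let $X_A$ consist of its vertices in $I_3$, together with one end of each edge whose replacing path has an inner vertex in $I_3$. Then $\sum_A|X_A|\leq\gamma$. Two vertices outside $X_A$ that are adjacent in the core have equal phases. Let $\varphi(A)$ be a most frequent phase among the core vertices outside $X_A$, and let $U$ be the set of those having the other phase. The set $U$ contains at most half of the core, and all core edges leaving it end in $X_A$. By (\ref{exp}) we have $|U|\leq60|X_A|$. Every faulty vertex of the core lies in $U\cup X_A$, which gives (a).

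At most $\gamma'$ zones meet $I_3$. Any other zone is connected and therefore has a single phase. If its port is faulty, then so are its $D$ core vertices. Hence (b) follows from (a).

If the two ports of a cut link are not faulty, then they have different phases, so their common neighbor belongs to $I_3$. This is (c). Finally, if $\varphi(S)=\varphi(T)=0$, then the non-faulty right vertices of both cores are on $M_2$. If both labels are 1, the same holds for the left vertices. This is (d).
\end{proof}

\section{Scheduling of jobs with bounded lengths}\label{sec3}

In this section $\lambda>1$ is a fixed rational number, all lengths lie in $[1,\lambda]$, and
$$\rho=(\lambda+1)/2.$$

We start with the algorithm, which uses two simple operations. The first one \emph{splits} an independent set $X$ between machines $M_i$ and $M_j$. Let $\tau=(p(X)+\lambda)/(s_i+s_j)$. List $X$ in any order, give $M_j$ the longest initial segment of total length at most $\tau s_j$, and give the rest to $M_i$. The rest is empty or has total length less than $p(X)-\tau s_j+\lambda=\tau s_i$. So both machines finish by time
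\begin{equation}\label{split}
(p(X)+\lambda)/(s_i+s_j).
\end{equation}
The second operation is a familiar one in equitable coloring of bipartite graphs (cf.\ Lih and Wu \cite{lw}).

\begin{lemma}\label{lm4}
Let $G$ be a bicubic graph with sides $L$ and $R$, and let $u,v$ be positive integers with $3(u+v)\leq n-2$. An independent set with $u$ vertices in $L$ and $v$ vertices in $R$ can be found in $O(n)$ time.
\end{lemma}
\begin{proof}
By symmetry let $u\leq v$. Start a breadth-first search in $L$ and take the first $u$ vertices of $L$ that it visits. Each of them except the first shares a neighbor with an earlier one, so together they have at most $2u+1$ neighbors. Since $2u+1+v\leq\frac32(u+v)+1\leq n/2$, at least $v$ vertices of $R$ remain available.
\end{proof}

\begin{algorithm}[htb]
\caption{Scheduling of bicubic graphs with lengths in $[1,\lambda]$}
\textbf{Require:} Graph $G\in\mathcal{Q}_2$, lengths in $[1,\lambda]$, speeds $s_1\geq s_2\geq s_3$.\\
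\textbf{Ensure:} Schedule of length at most $\rho\,C^*_{\max}$.
\begin{enumerate}
\item If $n<4\lambda(\lambda+1)/(\lambda-1)^2$, find an optimal schedule by exhaustive search and stop.
\item Name the sides $L,R$ so that $a=p(L)\geq b=p(R)$. Put $W=a+b$ and $w_i=Ws_i/s$ for $i=1,2,3$.
\item Form a schedule with $L$ on $M_1$ and $R$ split between $M_2$ and $M_3$. Form another with the roles of $L$ and $R$ exchanged.
\item Form a schedule with $R$ on $M_2$ and $L$ split between $M_1$ and $M_3$.
\item If $a>\rho w_1$ and $b>\rho w_2$, apply Lemma \ref{lm4} with $u=\lceil a-\rho w_1\rceil$ and $v=\lceil b-\rho w_2\rceil$. From the two parts of the resulting set take the shortest initial segments $X_L\subseteq L$ and $X_R\subseteq R$ with $p(X_L)\geq a-\rho w_1$ and $p(X_R)\geq b-\rho w_2$. Form the schedule $(L\setminus X_L,\ R\setminus X_R,\ X_L\cup X_R)$.
\item Return the shortest of the schedules formed.
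\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm1}
For every fixed $\lambda>1$, \emph{\texttt{Algorithm 1}} runs in $O(n)$ time and returns a schedule of length at most $\frac{\lambda+1}{2}C^*_{\max}$.
\end{theorem}
\begin{proof}
Step 1 takes constant time and the other steps take linear time. If the algorithm passes Step 1, then
\begin{equation}\label{large}
(\lambda-1)^2n\geq4\lambda(\lambda+1)\geq 8\qquad\text{and hence}\qquad(\rho-1)n\geq2\lambda.
\end{equation}
We also have $n\leq W\leq\lambda n$ and $C^*_{\max}\geq W/s$. Thus $M_i$ finishes by time $\rho C^*_{\max}$ whenever its jobs have total length at most $\rho w_i$.

\emph{Case 1: some optimal schedule puts a whole side on $M_1$.} Let $X$ be the other side. Then $C^*_{\max}\geq p(X)/(s_2+s_3)$. Since $p(X)\geq n/2$, (\ref{large}) gives $p(X)+\lambda\leq\rho\,p(X)$. By (\ref{split}), one of the schedules of Step 3 is short enough.

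\emph{Case 2: Case 1 does not hold and $a\leq\rho w_1$.} An independent set of size $n/2$ meets all the edges, so by connectivity it is a side. Hence an optimal schedule has at most $n/2-1$ jobs on $M_1$. If $y$ is the total length of the other jobs, then $y\geq n/2+1$ and $W-y\leq\lambda(n/2-1)\leq\lambda y-2\lambda$. Therefore
$$b+\lambda\leq W/2+\lambda\leq\rho y\leq\rho(s_2+s_3)C^*_{\max}.$$
By (\ref{split}), the first schedule of Step 3 is short enough.

\emph{Case 3: $b\leq\rho w_2$.} The sides have equal sizes, so $a\leq\lambda W/(\lambda+1)$. Since $w_1+w_3\geq W/2$, we obtain from (\ref{large})
$$\rho(w_1+w_3)-a\geq\frac{(\lambda+1)W}{4}-\frac{\lambda W}{\lambda+1}=\frac{(\lambda-1)^2W}{4(\lambda+1)}\geq\lambda.$$
By (\ref{split}), the schedule of Step 4 is short enough.

\emph{Case 4: $a>\rho w_1$ and $b>\rho w_2$.} As $w_1+w_2\geq2W/3$, we have $0<W-\rho(w_1+w_2)\leq(2-\lambda)W/3$. In particular $\lambda<2$, and
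$$3(u+v)<(2-\lambda)\lambda n+6=n-(\lambda-1)^2n+6\leq n-2.$$
So Lemma \ref{lm4} applies. The segments $X_L$ and $X_R$ exist because all lengths are at least 1. The jobs on $M_1$ and $M_2$ have total lengths at most $\rho w_1$ and $\rho w_2$, respectively. Finally, by (\ref{large}),
$$p(X_L\cup X_R)<W-\rho(w_1+w_2)+2\lambda=\rho w_3-(\rho-1)W+2\lambda\leq\rho w_3.$$
Thus the schedule of Step 5 is short enough.
\end{proof}

We now turn to the lower bound. Define the \emph{cost} of a labeling of a network by
$$\cost(\varphi)=c_1(\varphi)+(\lambda+1)c_2(\varphi).$$
Two cut links cost 2 if each is the only cut link of its fork, and $\lambda+1$ if they belong to the same fork. The quotient of these numbers is $\rho$. The following lemma shows that a scheduling algorithm can be used to find cheap separating labelings with almost no loss.

\begin{lemma}\label{lm5}
For every $\varepsilon\in(0,\rho-1]$ there is a rational $\sigma_1>0$ with the following property. Suppose we are given a network with $m$ forks and rational numbers $Y\geq1$ and $0<\sigma\leq\sigma_1\min\{1,Y/m\}$. In time polynomial in the input size and $Y/\sigma$ one can construct a bicubic instance with lengths in $\{1,\lambda\}$ and speeds $(\lambda,1,\sigma)$ for which the following holds. If the network has a separating labeling of cost at most $Y$, then Lemma \ref{lm3} turns every schedule of length at most $(\rho-\varepsilon)C^*_{\max}$ into a separating labeling of cost at most $(\rho-\varepsilon/2)Y$.
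\end{lemma}
\begin{proof}
Fix a rational $\eta\in(0,1/2]$ with $(1+\eta)^3(\rho-\varepsilon)\leq\rho-\varepsilon/2$. Put
$$D=\lceil61\lambda/\eta\rceil,\qquad\sigma_1=\frac{\eta}{6\lambda N_04^D},$$
and let $N$ be the least even integer with $2N\geq Y/\sigma$. Then
\begin{equation}\label{par}
61\lambda\sigma\leq\eta,\qquad\lambda N_1\leq2\eta N,\qquad Y\leq2N\sigma\leq Y+4\sigma\leq(1+\eta)Y.
\end{equation}
In particular $N\geq N_1$, so we may build the graph of Section \ref{sec2}. Give length 1 to the link vertices and to the bulk vertices of the light sides. Give length $\lambda$ to all other vertices.

Apply Lemma \ref{lm2} to a separating labeling of cost at most $Y$. By (\ref{size}), the total lengths on the three machines are at most $\lambda(2N+N_1)$, $2N+\lambda N_1$ and $Y$. Hence $C^*_{\max}\leq2N(1+\eta)$ by (\ref{par}).

Now take a schedule of length $\tau\leq2N(1+\eta)(\rho-\varepsilon)$, and let $\varphi,\gamma,\gamma'$ be as in Lemma \ref{lm3}. Note that $\gamma\leq p(I_3)\leq\sigma\tau$. If $\varphi$ were not separating, parts (a) and (d) of that lemma would give
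$$\tau\geq p(I_2)\geq(\lambda+1)N-61\lambda\gamma\geq2\rho N-\eta\tau.$$
This means $\rho\leq(1+\eta)^2(\rho-\varepsilon)$, contrary to the choice of $\eta$. So $\varphi$ is separating.

Let $\ell$ be the number of link vertices in $I_3$ and let $f$ be the number of faulty ports. By (c), each cut link can collect either 1 from its vertex, if that vertex is in $I_3$, or else $\lambda$ from one of its faulty ports. Different links collect from different vertices. The two link vertices of a fork are adjacent, so they are not both in $I_3$. Therefore a fork with two cut links collects at least $\lambda+1$, and $\cost(\varphi)\leq\ell+\lambda f$. All vertices of the zones have length $\lambda$, so $\ell+\lambda\gamma'\leq p(I_3)$. Using (b) and (\ref{par}) we conclude that
$$\cost(\varphi)\leq\ell+\lambda\gamma'+\eta\gamma\leq(1+\eta)\sigma\tau\leq(1+\eta)^3(\rho-\varepsilon)Y\leq(\rho-\varepsilon/2)Y,$$
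as required.
\end{proof}

For a multigraph $H$, possibly with loops, let $\uncut(H)$ be the minimum number of monochromatic edges in a 2-coloring of its vertices. Computing this number is the Min-UnCut problem. We need the following known facts about it.

\begin{lemma}[\cite{oa1}; \cite{kkmo,moo,oa2}]\label{lm6}
Let $g\geq2$ be a fixed integer.
\begin{enumerate}[(i)]
\item Given a multigraph $H$ and an integer $k\geq1$, it is \emph{NP}-hard to distinguish $\uncut(H)\leq k$ from $\uncut(H)>gk$.
\item There is $\theta=\theta(g)>0$ such that this remains true for instances with $k\geq\theta|E(H)|$.
\end{enumerate}
\end{lemma}

Part (i) is the main theorem of \cite{oa1}. As for (ii), the results of \cite{kkmo,moo} and the Unique Games Theorem \cite{oa2} show the following for every sufficiently small rational $\theta>0$. In graphs with edge weights summing to 1, it is NP-hard to distinguish minimum uncut weight at most $\theta$ from minimum uncut weight at least $\sqrt\theta/2$. If there are $e_0$ edges, put $Z=\lceil e_0/\theta\rceil$, replace each edge of weight $w$ by $\lfloor Zw\rfloor$ parallel edges, and take $k=\lceil\theta Z\rceil\leq2\theta Z$. The two cases become $\uncut(H)\leq k$ and $\uncut(H)\geq(\sqrt\theta/2-\theta)Z$. The last number exceeds $gk$ when $\theta$ is small.

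\begin{theorem}\label{thm2}
For every rational $\lambda>1$ and every $\varepsilon>0$ there is $\sigma_0>0$ such that the following holds for each fixed rational $\sigma\in(0,\sigma_0]$. Unless $\mathrm{P}=\mathrm{NP}$, the problem $Q3|p_j\in\{1,\lambda\},G\in\mathcal{Q}_2|C_{\max}$ with speeds $(\lambda,1,\sigma)$ has no polynomial-time $\left(\frac{\lambda+1}{2}-\varepsilon\right)$-approximation algorithm.
\end{theorem}

In the proof, a better algorithm gives us partial cuts of $H$, that is, vectors in $\{-1,0,1\}^{V(H)}$, as used by Trevisan \cite{tre}. We combine them by multiplicative reweighting \cite{ahk} and a rounding in the style of Kleinberg and Tardos \cite{kt}.

\begin{proof}
We may assume that $\varepsilon$ is rational and $\varepsilon\leq\rho-1$. Put
$$K=\lceil12\rho^2/\varepsilon\rceil,\qquad\delta=\frac{\varepsilon}{4(\rho-1)},\qquad g=\lceil4K/\delta\rceil,\qquad\sigma_0=\frac{\sigma_1}{1+1/\theta},$$
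where $\sigma_1$ comes from Lemma \ref{lm5} and $\theta=\theta(g)$ from Lemma \ref{lm6}. Suppose that the algorithm exists for some $\sigma\leq\sigma_0$. Let $(H,k)$ be an instance from Lemma \ref{lm6}(ii) with $h$ vertices and $e$ edges. Leaving out trivial instances, we have $h\geq2$ and $k\leq e$.

Let $\mu$ be a positive rational probability distribution on $V(H)$. For a vector $x\in\{-1,0,1\}^{V(H)}$, let $\mu(x)$ be the probability of the set $\{v:x_v\neq0\}$, and let $\bad(x)$ be the number of edges $uv$ with $x_u+x_v\neq0$. We call $x$ \emph{good for $\mu$} if
$$\mu(x)\geq\delta\qquad\text{and}\qquad\bad(x)\leq Kk.$$

\emph{Finding a good vector.} We claim that if $\uncut(H)\leq k$, then a good vector for any given $\mu$ can be found in polynomial time. Put $Q=Khk$ and $m_v=\lceil Q\mu(v)\rceil$. Form a network with nodes $S$, $T$, and $v^+,v^-$ for all $v\in V(H)$. Its forks are
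\begin{itemize}
\item $m_v$ copies of each of $(S;v^+,v^-)$ and $(T;v^-,v^+)$, for every vertex $v$;
\item $h$ copies of each of $(u^+;v^-,v^-)$ and $(u^-;v^+,v^+)$, for every edge $uv$.
\end{itemize}
Both requirements on a network are met.

Given a separating labeling $\varphi$, put $x_v=\varphi(v^+)-\varphi(v^-)$. If $x_v\neq0$, then each of the forks $(S;v^+,v^-)$ and $(T;v^-,v^+)$ has one cut link, and together they cost 2. If $x_v=0$, then one of them has two cut links and the other has none, and together they cost $2\rho$. If $x_u+x_v\neq0$ for an edge $uv$, then $\varphi(u^+)\neq\varphi(v^-)$ or $\varphi(u^-)\neq\varphi(v^+)$, so the forks of this edge cost at least $2\rho h$. Since $m_v\geq Q\mu(v)$, we obtain
\begin{equation}\label{cost}
\cost(\varphi)\geq2Q\bigl(\rho-(\rho-1)\mu(x)\bigr)+2\rho h\bad(x).
\end{equation}

Conversely, take a 2-coloring of $H$ with at most $k$ monochromatic edges. Label $S$ by 0, $T$ by 1, $v^+$ by the color of $v$, and $v^-$ by the other color. The forks of a monochromatic edge cost $4\rho h$, and those of any other edge cost nothing. Hence this labeling costs at most
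$$2(Q+h)+4\rho hk\leq Y,\qquad\text{where } Y=2Q+6\rho hk=2Q(1+3\rho/K).$$

The number of forks satisfies
\begin{equation}\label{forks}
m\leq2(Q+h)+2he\leq Y(1+e/k)\leq Y(1+1/\theta).
\end{equation}
So Lemma \ref{lm5} applies with our $\sigma$. The assumed algorithm then yields a separating labeling of cost at most $(\rho-\varepsilon/2)Y\leq2Q(\rho-\varepsilon/4)$. Comparing this with (\ref{cost}) gives
$$(\rho-1)\mu(x)\geq\frac{\varepsilon}{4}+\frac{\rho\bad(x)}{Kk}.$$
Thus $\mu(x)\geq\delta$. Since $\mu(x)\leq1$, also $\bad(x)\leq Kk$. This proves the claim.

\emph{Combining good vectors.} Run the above procedure for $J=\lceil(4/\delta)\log_2h\rceil$ rounds. In each round take $\mu(v)$ proportional to $2^{-n_v}$, where $n_v$ is the number of earlier rounds whose vector was nonzero at $v$. Accept $(H,k)$ if every round produces a good vector, and reject otherwise. This is a deterministic polynomial-time test. By the claim, it accepts whenever $\uncut(H)\leq k$.

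Suppose that it accepts. Each round multiplies $\sum_v2^{-n_v}$ by at most $1-\delta/2\leq2^{-\delta/2}$. At the end we have $2^{-n_v}\leq h2^{-\delta J/2}\leq2^{-\delta J/4}$, so every vertex is nonzero in at least $\delta J/4$ of the $J$ vectors. Arrange the vectors in a uniformly random order, and color each vertex by its first nonzero value.

For an edge $uv$, consider the vectors that are nonzero at $u$ or at $v$. There are at least $\delta J/4$ of them, and each is equally likely to come first among them. If that first vector has $x_u+x_v=0$, then $u$ and $v$ receive different colors. So the probability that $uv$ is monochromatic is at most the number of vectors with $x_u+x_v\neq0$, divided by $\delta J/4$. Summing over the edges, we get
$$\uncut(H)\leq\frac{J\cdot Kk}{\delta J/4}\leq gk.$$
The test therefore distinguishes the two cases of Lemma \ref{lm6}, and $\mathrm{P}=\mathrm{NP}$.
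\end{proof}

Notice that part (ii) of Lemma \ref{lm6} served only to keep $\sigma$ constant. If the speeds belong to the input, then by (\ref{forks}) we can take $\sigma=\sigma_1/(1+e/k)$, and part (i) suffices.

\section{Scheduling of jobs with arbitrary lengths}\label{sec4}

We now drop the bound on the lengths and fix the speeds instead. The relevant parameter turns out to be
$$\kappa=\min\{s_1/s_2,\ s_2/s_3\}.$$
The lower bound uses the same graphs as before, but a different starting point.

\begin{lemma}[see Guruswami \cite{gur}]\label{lm7}
There is a constant $\xi>0$ for which it is \emph{NP}-hard to distinguish $3$-uniform hypergraphs that have a $2$-coloring with no monochromatic triple from those in which every $2$-coloring leaves at least a $\xi$ fraction of the triples monochromatic. \hfill $\Box$
\end{lemma}

\begin{theorem}\label{thm3}
There is an absolute constant $c>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, for no fixed speeds does $Q3|G\in\mathcal{Q}_2|C_{\max}$ have a polynomial-time approximation algorithm of ratio less than $c\kappa$. This holds even if only three job lengths are allowed.
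\end{theorem}
\begin{proof}
Take a 3-uniform hypergraph with $e$ triples and no isolated vertices, and let $d(v)$ be the degree of $v$. Form a network with nodes $S$, $T$, and $v^+,v^-$ for all vertices $v$. Its forks are
\begin{itemize}
\item $d(v)$ copies of each of $(S;v^+,v^-)$ and $(T;v^-,v^+)$, for every vertex $v$;
\item $(v^-;u^+,w^+)$ and $(v^-;w^+,u^+)$, for every triple $\{u,v,w\}$, where $v$ is an arbitrarily chosen \emph{middle} vertex of the triple.
\end{itemize}
Thus $m=8e$. Build the graph of Section \ref{sec2} with $D=2$ and $N=N_1=768N_0e$. It has $n\leq5N$ vertices. Give length $s_1$ to the vertices of the heavy sides, $s_2$ to all other block vertices, and $s_3$ to the link vertices.

Suppose first that some 2-coloring has no monochromatic triple. Label $S$ by 0, $T$ by 1, $v^+$ by the color of $v$, and $v^-$ by the other color. Then no fork has two cut links. In the schedule of Lemma \ref{lm2}, every job on $M_i$ has length at most $s_i$. Hence $C^*_{\max}\leq5N$.

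Suppose next that every 2-coloring has at least $\xi e$ monochromatic triples. Take a schedule of length $\tau$, and let $\varphi$ and $\gamma$ be as in Lemma \ref{lm3}. Block vertices have length at least $s_2$, so $\gamma\leq\tau s_3/s_2\leq\tau/\kappa$. If $\varphi$ is not separating, then $M_2$ holds at least $N-61\gamma$ jobs of length $s_1$. Hence $\tau\geq\kappa(N-61\gamma)\geq\kappa N-61\tau$, that is,
$$\tau\geq\kappa N/62.$$

If $\varphi$ is separating, color each vertex $v$ by $\varphi(v^+)$, and consider a monochromatic triple with middle vertex $v$. If $\varphi(v^-)\neq\varphi(v^+)$, then the forks of this triple have two cut links each. Otherwise $d(v)$ of the forks introduced for the vertex $v$ have two cut links, which is one for every triple containing $v$. Therefore $c_2(\varphi)\geq\xi e$. By Lemma \ref{lm3}(c) and the independence of $I_3$, each fork with two cut links has a faulty port. So Lemma \ref{lm3}(b) gives $\xi e\leq32\gamma$, whence
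$$\tau\geq\frac{\kappa\xi e}{32}=\frac{\kappa\xi N}{32\cdot768N_0}.$$
In both cases $\tau\geq c\kappa\cdot5N$ for an absolute constant $c>0$. An algorithm of ratio less than $c\kappa$ would thus distinguish the two cases of Lemma \ref{lm7}.
\end{proof}

\begin{corollary}
Let the speeds be part of the input and let the lengths be positive integers. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for $Q3|G\in\mathcal{Q}_2|C_{\max}$ has ratio $2^n$, and none has ratio $(\sum p_j)^{1/2-\varepsilon}$ for a fixed $\varepsilon\in(0,1/2)$.
\end{corollary}
\begin{proof}
The graph in the last proof does not depend on the speeds. Use it with speeds $(\kappa^2,\kappa,1)$ for an integer $\kappa$, so that $\sum p_j\leq n\kappa^2$. Both ratios are less than $c\kappa$ once $\kappa>2^n/c$ and $\kappa^{2\varepsilon}>\sqrt n/c$. Such a $\kappa$ can be written with polynomially many bits.
\end{proof}

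The bound of Theorem \ref{thm3} is matched, up to a constant factor, by the better of two schedules. They are simplified forms of the two candidates in the algorithm of Pikies and Furma\'nczyk \cite{pf}.

\begin{theorem}\label{thm4}
The problem $Q3|G\in\mathcal{Q}_2|C_{\max}$ has a polynomial-time approximation algorithm of ratio $\max\{3,\ \kappa/2+1\}$.
\end{theorem}
\begin{proof}
Let $W$ be the total length of the jobs. In every schedule $M_1$ finishes by time $W/s_1\leq3W/s\leq3C^*_{\max}$.

In the first schedule, put the side of larger total length on $M_1$ and the other side on $M_2$. Then $M_2$ finishes by time
\begin{equation}\label{two}
\frac{W}{2s_2}\leq\frac{s}{2s_2}\,C^*_{\max}\leq\Bigl(\frac{s_1}{2s_2}+1\Bigr)C^*_{\max}.
\end{equation}

In the second schedule, put on $M_1$ an independent set of maximum total length. In a bipartite graph such a set is found by a minimum cut computation. The remaining jobs have total length at most $(s_2+s_3)C^*_{\max}$. Divide them according to their sides, and put the part of larger total length on $M_2$ and the other part on $M_3$. Then $M_2$ finishes by time $2C^*_{\max}$, and $M_3$ by time $\frac12(s_2/s_3+1)C^*_{\max}$. The shorter of the two schedules has the stated ratio.
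\end{proof}

\section{Final remarks}

Can the coefficient $1/2$ in Theorem \ref{thm4} be improved? Not unless $\mathrm{P}=\mathrm{NP}$. Fix a rational $r\geq2$ and take the speeds $(r,1,\sigma)$ with $\sigma\leq1/r$, so that $\kappa=r$. By the first inequality in (\ref{two}) and $W/s_1\leq W/(2s_2)$, the schedule that leaves $M_3$ idle has ratio $(r+1+\sigma)/2$ for arbitrary lengths. Together with Theorem \ref{thm2} for $\lambda=r$, this shows that the best ratio tends to exactly $(r+1)/2$ as $\sigma\to0$. In this limit no efficient algorithm has a better guarantee than the plain 2-coloring of $G$, although the slow machine can shorten the optimal schedule by a factor approaching $(r+1)/2$.

Of our four theorems, only Theorem \ref{thm2} depends on the recent preprints \cite{oa1,oa2}. Without them, it holds under the Unique Games Conjecture by \cite{kkmo,moo}.

Our lower bounds require $M_3$ to be much slower than $M_2$. They give no information about the case $s_2=s_3$, for which \cite{fk} proved NP-hardness with arbitrary lengths. We leave open the exact threshold for a prescribed triple of speeds.

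\end{document}
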